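\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\ensuremath{\mathcal F}}
\newcommand{\X}{\ensuremath{\mathcal X}}
\newcommand{\Y}{\ensuremath{\mathcal Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\clup}{c.u.p.}

\begin{document}
\title{\textbf{A Direct Proof of the Non-Uniform\\No-Free-Lunch Theorem for Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{abstract}\normalsize
\noindent
According to the non-uniform No-Free-Lunch theorem (NFL-theorem), all
non-repeating search algorithms perform alike on a random target
function if and only if functions with the same histogram are equally
probable. We derive both directions from a single formula: the
probability of observing a given complete sequence of cost-values is a
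weighted mean of the probabilities of the functions with that
histogram, and the algorithm determines only the weights. The proof
needs no earlier NFL-theorem, no injectivity lemma, and no counting.
It treats deterministic and stochastic algorithms together.
\end{abstract}

\section{Introduction}

A black-box search heuristic learns about a target function
$f:\X\to\Y$ only by evaluating it. Whether one heuristic can beat
another therefore depends on which target functions are likely to
occur. Wolpert and Macready showed that none can if all functions are
equally likely \cite{wolpert:97}. Schumacher, Vose, and Whitley
characterized the subsets of functions for which this remains true
\cite{schumacher:01}. Igel and Toussaint gave a necessary and
sufficient condition for arbitrary distributions
\cite{igel:03,igel:04}, a result found independently by Streeter
\cite{streeter:03} and English \cite{english:04a}; see
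\cite{mcdermott:19} for the history. The proof in \cite{igel:03} is
short, but it leaves the one real difficulty, that an algorithm adapts
to the values it sees, to the theorem of \cite{schumacher:01}.

This raises two questions. How much must one know about an adaptive
algorithm to prove the theorem? And can necessity and sufficiency come
from the same calculation? We show that it is enough to know that the
probabilities of the algorithm's possible next moves add up to one,
and that one calculation gives both directions.
Section~\ref{prem:sec} fixes the notation, section~\ref{proof:sec}
contains the proof, and section~\ref{compare:sec} compares it with
earlier arguments and credits the ideas it shares with them.

\section{Preliminaries}\label{prem:sec}

Let $\X$ be a search space with $n\ge1$ points, $\Y$ a finite set of
cost-values, and $\F=\Y^\X$. A \emph{trace} is a sequence
$T=\langle(x_1,y_1),\dots,(x_m,y_m)\rangle$, possibly empty, with
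distinct $x_i\in\X$ and arbitrary $y_i\in\Y$. A (non-repeating)
\emph{algorithm} $a$ assigns to each trace $T$ of length less than $n$
a probability distribution $a(\,\cdot\mid T)$ on the points that do
not occur in $T$. It is \emph{deterministic} if all these
probabilities are $0$ or $1$.

A run of $a$ on $f$ starts from the empty trace. In each step it draws
a point $x$ from $a(\,\cdot\mid T)$ and appends $(x,f(x))$ to the
current trace $T$. We write $Y(f,m,a)$ for the sequence of the first
$m$ cost-values. A \emph{performance measure} $c$ is any real-valued
function of such sequences.

The target function $f$ is drawn from a distribution $p$ on $\F$, and
$\Pr$ refers to this draw together with the subsequent run. For a
deterministic algorithm,
\begin{equation}
\Pr[c(Y(f,m,a))=k]=\sum_{g\in\F}p(g)\,\delta(k,c(Y(g,m,a)))\enspace,
\end{equation}
where $\delta$ is the Kronecker symbol. This is the quantity studied
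in \cite{igel:03}. We say that an \emph{NFL-result holds for $p$} if
\begin{equation}\label{nfl:eq}
\Pr[c(Y(f,m,a))=k]=\Pr[c(Y(f,m,b))=k]
\end{equation}
for all algorithms $a$ and $b$, all $m\in\{1,\dots,n\}$, all
$k\in\mathbb R$, and all performance measures $c$.

The \emph{histogram} of a function in $\F$, or of a sequence in
$\Y^n$, records how often each cost-value occurs in it. As in
\cite{igel:03}, the functions with histogram $h$ form the \emph{basis
class} $B_h$. An \emph{ordering} $\bx=\langle x_1,\dots,x_n\rangle$
lists every point of $\X$ once.

\section{The Non-Uniform NFL-theorem}\label{proof:sec}

The idea is to fix the observed cost-values and to sum over the
orderings in which the search space may have been visited.

\begin{theorem}[non-uniform sharpened NFL \protect\cite{igel:03}]\label{main:thm}
An NFL-result holds for $p$ iff $p$ is constant on every basis class.
This is true whether $a$ and $b$ in (\ref{nfl:eq}) range over all
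algorithms or only over the deterministic ones.
\end{theorem}

\begin{proof}
Fix $\by=\langle y_1,\dots,y_n\rangle\in\Y^n$ and let $h$ be its
histogram. For an ordering $\bx$, let $f_\bx$ be the function
$x_i\mapsto y_i$. The functions $f_\bx$ are all the ways of
distributing the entries of $\by$ over $\X$, so they make up $B_h$.

A run has the trace $\langle(x_1,y_1),\dots,(x_n,y_n)\rangle$ exactly
when the target function is $f_\bx$ and the algorithm chooses
$x_1,\dots,x_n$ in turn. Summing over the orderings gives
\begin{equation}\label{mean:eq}
\Pr[Y(f,n,a)=\by]=\sum_{\bx}p(f_\bx)\,
\underbrace{\prod_{i=1}^n
a\bigl(x_i\mid\langle(x_1,y_1),\dots,(x_{i-1},y_{i-1})\rangle\bigr)}_{w_a(\bx)}
\enspace.
\end{equation}
The weights $w_a(\bx)$ add up to one: sum over $x_n$, then over
$x_{n-1}$, and so on; each time, the last remaining factor is a
probability distribution on the points still available. Thus
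(\ref{mean:eq}) is a weighted mean of the values of $p$ on $B_h$.

If $p$ is constant on every basis class, this mean does not depend on
$a$, whatever $\by$ is. Hence $Y(f,n,a)$ has the same distribution for
all $a$, and so has $c(Y(f,m,a))$, which is a function of its first
$m$ entries.

Conversely, take $m=n$, $k=1$, and $c$ the indicator of $\by$ in
(\ref{nfl:eq}). Then the mean is the same for all deterministic
algorithms. The algorithm that always picks the first unvisited point
of $\bx$ puts all weight on $\bx$, so its mean is $p(f_\bx)$. Hence
$p$ is constant on $B_h$, and every histogram $h$ arises from some
$\by$.
\qed
\end{proof}

This completes the proof. The rest of the section illustrates it and
records consequences.

\begin{example}
Let $\X=\{1,2,3\}$ and $\Y=\{0,1\}$, and write a function as the string
$f(1)f(2)f(3)$. Suppose that $a$ starts at the point $1$ and, on
seeing the value $0$, moves to $2$ with probability $1/3$ and to $3$
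with probability $2/3$. For $\by=\langle0,1,0\rangle$, the mean
(\ref{mean:eq}) is $\frac13\,p(010)+\frac23\,p(001)$. What $a$ would
have done after seeing $1$ first plays no role: once $\by$ is fixed,
the algorithm is just a distribution over orderings.
\end{example}

The statement in \cite{igel:03} does not quantify $m$ explicitly. Its
proof, like ours, establishes sufficiency for every $m$ and necessity
from $m=n$. A single smaller $m$ need not be enough.

\begin{example}
Let $\X=\{1,2,3\}$, $\Y=\{0,1,2\}$, and let $p$ be uniform on
$\{012,120,201\}$. The first value seen by any algorithm is uniform on
$\Y$, so (\ref{nfl:eq}) holds for $m=1$. Yet $p(012)\neq p(021)$.
\end{example}

The earlier NFL-theorems now follow as special cases. A set
$F\subseteq\F$ is \emph{closed under permutation} (\clup) if
$g\circ\pi\in F$ for all $g\in F$ and all permutations $\pi$ of $\X$.

\begin{corollary}[\protect\cite{schumacher:01,wolpert:97}]
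An NFL-result holds for the uniform distribution on a non-empty set
$F\subseteq\F$ iff $F$ is \clup{} In particular, it holds for $F=\F$.
\end{corollary}

\begin{proof}
By theorem~\ref{main:thm}, it holds iff $F$ is a union of basis
classes. These classes are the permutation orbits, because
permutations preserve histograms and $f_{\bx'}=f_\bx\circ\pi$ for
$\pi:x'_i\mapsto x_i$.
\qed
\end{proof}

Formula (\ref{mean:eq}) also shows by how much an NFL-result can fail.
For any $p$, the probability of observing $\by$ lies between
$\min_{g\in B_h}p(g)$ and $\max_{g\in B_h}p(g)$, and algorithms that
follow a fixed ordering attain both bounds.

\section{Comparison with Earlier Proofs}\label{compare:sec}

The earlier arguments known to us deal with adaptivity in one of two
ways. Our account of them relies in part on the survey
\cite{mcdermott:19}.

The first way is counting. It is used in \cite{schumacher:01}, and
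hence underlies \cite{igel:03,igel:04}. It was developed further in
terms of permutations and trace trees by English
\cite{english:04a,english:04b}, by Rowe, Vose, and Wright
\cite{rowe:09}, and by Joyce and Herrmann \cite{joyce:18}. This is the
closest earlier work. The shortest complete proof that we know along
these lines has the following steps.
\begin{enumerate}
\item For deterministic $a$, compare the runs on two functions, by
  induction on the step, to show that $f\mapsto Y(f,n,a)$ is injective.
\item Conclude by counting that it is a bijection from $\F$ to $\Y^n$.
\item Observe that it preserves histograms, and use it to change
  variables in the sum over $\F$.
\item For necessity, construct two enumerations and compute their
  performance.
\item If stochastic algorithms are to be covered, represent them as
  mixtures of deterministic ones.
\end{enumerate}
In section~\ref{proof:sec}, steps (a), (b), and (e) are replaced by the
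remark that the weights add up to one. The observation about
histograms in (c) remains, and the computation in (d) is an instance
of (\ref{mean:eq}). Two runs are never compared, and the bijection is
never used. It can be recovered afterwards, since weights in $\{0,1\}$
with sum one single out exactly one ordering.

The second way follows the search step by step. Wolpert and Macready
use induction on $m$ \cite{wolpert:97}, Droste, Jansen, and Wegener use
induction on $|\X|$ \cite{droste:02}, and Culberson
\cite{culberson:98} and H\"aggstr\"om \cite{haggstrom:07} reveal each
value when it is requested. This is very short for independent,
identically distributed values. For general $p$, one must show that the
symmetry survives conditioning on a trace and that the conditional
problems reached by different algorithms agree up to relabeling.
Necessity again requires its own argument. The proof above never
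conditions $p$ and never changes the search space.

The ingredients of our proof are not new. Prescribing the answers in
advance is in the spirit of Culberson's adversary
\cite{culberson:98}, and the fact that the observed values determine
the points visited by a deterministic algorithm is central to English's
work \cite{english:04a,english:04b}. Splitting the probability of a
trace into a factor for the algorithm and a factor for the function is
standard elsewhere, for example in Patarin's H-coefficient technique in
cryptography; see \cite{jha:18}. Formula (\ref{mean:eq}) can be read as
the inner product formula of \cite{wolpert:97}, indexed by orderings
instead of functions. The fixed enumerations and the indicator measure
used for necessity are those of \cite{igel:03}; see also
\cite[Proposition~14]{everitt:14}.

We claim only the simplification that results from combining them.
When the sum is indexed by functions, the statement that its
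coefficients add up to one is the original NFL-theorem. When it is
indexed by orderings, the same statement can be read off the definition
of an algorithm.

\section{Conclusion}

The non-uniform NFL-theorem was proved at full strength from the
definitions. An algorithm influences the probability of a complete
sequence of cost-values only by choosing the weights of a mean over one
basis class, and it can put all weight on any member of that class.
Such a mean is independent of the weights exactly when the averaged
numbers are equal.

\end{document}
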